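# Data Reuse Can Restore Plasticity: When $T^2$ Samples Replace $e^{\lambda T}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao et al. (2026) showed that after a two-unit ReLU network is pretrained for time $T$ with weight decay $\lambda$, online SGD needs order $e^{\lambda T}$ target samples to separate the two neurons. The cause is that their gates disagree only on an exponentially thin wedge of inputs. We ask how many samples are needed when the target data are reused. For the same task and checkpoint, order $T^2$ samples are necessary and sufficient for gradient flow on the empirical objective, and they suffice for small-step multi-pass SGD. With so few samples the initial wedge is almost always empty. Sampling error, however, rotates the two neurons together, and the moving wedge sweeps across the data. These crossings reproduce the population growth rate of the angle, however small the angle is, until the rotation stops. We identify the limiting recovery probability through the time a particle takes to stop in an explicit Gaussian velocity field. Below the threshold, failure is permanent. When a linear tilt of size $\kappa$ breaks the rotational symmetry of the target, the threshold becomes exponential again, with sharp exponent $\lambda\kappa/(\kappa+2/\pi-\lambda)$.

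## 1 Introduction

Pretraining can leave two neurons so nearly proportional that a later task struggles to separate them. Zhao et al. (2026) made this precise for a two-unit ReLU network. Source training for time $T$ leaves the units at angle $\delta_0\asymp e^{-\lambda T}$. Population gradient flow (GF) on the target separates them in time $\lambda T/A+O(1)$, where $A=2/\pi-\lambda$. The separating force comes only from inputs on which the gates disagree, and these have probability $\delta_0/\pi$. Online SGD therefore needs order $e^{\lambda T}$ samples.

A dataset of size $n\ll e^{\lambda T}$ is unlikely to contain any such input, so one might expect further passes over it to be useless. We ask whether this is true, and find that the correct sample size under data reuse is $n\asymp T^2$.

**Mechanism.** The target $\|x\|$ has no preferred direction, but a finite sample does. The two units rotate together at a speed $v$ of order $n^{-1/2}$. When their gate boundaries pass a data point, the leading unit crosses first and gains speed $m$, where $m$ is the weight of that point. By the time the second unit crosses, the angle has been multiplied by $1+m/v$. Crossings occur at rate $nv/\pi$, and the mean weight is $2/n$. They therefore add

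$$\frac{nv}{\pi}\cdot\frac{2}{nv}=\frac2\pi$$

to the growth rate of the angle, which is the full population contribution. The sample size decides only how long the rotation lasts. It lasts for a time of order $\sqrt n$, so recovery requires $\sqrt n\gtrsim T$.

**Contributions.**

- **A quadratic sample threshold with a limit law** (Theorem 1). Above the threshold, empirical GF recovers as fast as population GF to leading order. Below it, the units never separate.
- **An exponential gap between one pass and many passes** (Corollary 5), with the same checkpoint, batch size and step size.
- **A sharp exponent for tilted targets** (Theorem 2). Far fewer than $1/\delta_0$ samples still suffice, but polynomially many do not.

## 2 Related Work

**Plasticity and cloned neurons.** Exact clones persist under gradient methods (Joudaki et al., 2026), and gradient noise can attract SGD to them (Chen et al., 2023). B. Li et al. (2026) analyze population escape from a two-neuron saddle. The closest work is Zhao et al. (2026), whose model, checkpoint and population results we use. Their sample bound concerns fresh batches, and they do not treat a fixed dataset.

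**Benefits of data reuse.** Multiple passes improve rates in hard least-squares problems (Pillaud-Vivien et al., 2018). Repeating a batch can lower the effective information exponent (Dandi et al., 2024; Lee et al., 2024). Kovačević et al. (2026) show that full-batch training saves a factor $\log d$ in a $d$-dimensional single-index model. These gains are polynomial or logarithmic. The gain here is exponential in the pretraining time and has a different cause.

**Gate crossings.** Population ReLU Hessians contain boundary terms that sample Hessians miss (Zhong et al., 2017). The factor $1+m/v$ is a classical saltation factor for discontinuous differential equations (Filippov, 1988). X. Li et al. (2026) study such factors in ReLU training for a fixed number of crossings with speeds bounded below. Our problem has order $n$ crossings, speeds tending to zero and an infinite horizon.

**Motion in a random field.** For Brownian $W$, the integral of $1/W$ up to the first zero appears in the time change of Lamperti (1967) and in the domain-wall model of Alessandro et al. (1990). Our limit variable has this form. Appendix C averages over initial conditions in the spirit of Crippa and De Lellis (2008).

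## 3 Setting and Main Results

**Model and checkpoint.** Let $X$ be uniform on the disk of radius $2$ in $\mathbb R^2$, let $\sigma(z)=\max\{z,0\}$, and put

$$f_\theta(x)=a_1\sigma(w_1^\top x)+a_2\sigma(w_2^\top x).$$

Write $w_i=r_i(\cos\varphi_i,\sin\varphi_i)$, with angles lifted continuously to $\mathbb R$. Put $\delta=\varphi_1-\varphi_2$ and $B=a_1r_1+a_2r_2$. Fix $\lambda\in(0,1/5]$, and let $q=2/\pi$ and $A=q-\lambda$. The target and its population risk are

$$y(x)=\|x\|+2\kappa x_2,\qquad R(\theta)=\tfrac12\mathbb E(f_\theta(X)-y(X))^2,$$

where $0\le\kappa\le\min\{\lambda/2,1/100\}$. Zhao et al. treat $\kappa=0$.

Target training starts from their source checkpoint. This is the result of population GF for time $T$ on the label $\sigma(x_1)$, with weight decay $\lambda$, from a point $\theta_0$ of their compact set $K$. We use three of their results.

- **(Z1)** (Appendices F and H.) Uniformly on $K$ as $T\to\infty$, the checkpoint has $\varphi_1>0>\varphi_2$ after relabeling, angle $\delta_0\asymp e^{-\lambda T}$, amplitude $B\to1-2\lambda$, and $a_i^2-r_i^2=O(e^{-2\lambda T})$. All $a_i,r_i$ lie in a fixed compact subset of $(0,\infty)$.
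- **(Z2)** (Appendices E and G.) Let $\kappa=0$. From any state with $a_i,r_i>0$, $a_ir_i\le2q$ and $0<\delta<\pi$, population GF keeps $a_i,r_i$ positive, and its risk tends to a value below $0.27$. The population field is locally Lipschitz where $r_1,r_2>0$.
- **(Z3)** (Corollary 5.) Let $\kappa=0$, with $T$ large and $\eta$ small. Online SGD with batch size $b$ and step size $\eta$ reaches risk $0.4$ within $N$ updates with probability at most $Cbe^{-\lambda T}\min\{N,\eta^{-1}\}+C(N+1)e^{-c/\eta}$.

**Training on a fixed sample.** Draw $X_1,\dots,X_n$ independently. *Empirical GF* is any absolutely continuous solution of

$$\begin{aligned}
\dot a_i&=-\lambda a_i+\frac1n\sum_j(y-f_\theta)(X_j)\,\sigma(w_i^\top X_j),\\
\dot w_i&=-\lambda w_i+\frac{a_i}n\sum_j(y-f_\theta)(X_j)\,\chi_{ij}X_j,\qquad \chi_{ij}\in\partial\sigma(w_i^\top X_j).
\end{aligned}\tag{1}$$

The right side is upper semicontinuous with compact convex values, and $\frac d{dt}\|\theta\|^2\le\max y^2-2\lambda\|\theta\|^2$. Solutions therefore exist for all time and are bounded (Aubin and Cellina, 1984). We do not assume uniqueness. Define two events on the sample:

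- $\mathrm{Rec}(t)$: every solution has $R<0.4$ at some time at most $t$.
- $\mathrm{Fail}$: every solution has $R>0.5$ at all times, and $\delta(t)\to0$.

**The sweep time.** For $|\alpha|\le\pi$ put $g(\alpha)=(1-2A\cos\alpha)\sin\alpha\,\mathbf 1_{|\alpha|<\pi/2}$, extended periodically. Let $W$ be the continuous, centered, $2\pi$-periodic Gaussian process with

$$\mathbb E[W(\varphi)W(\varphi')]=\frac8{3\pi}\int_{-\pi}^{\pi}g(\alpha-\varphi)g(\alpha-\varphi')\,d\alpha .$$

Let $z$ be the first zero of $W$ reached from $0$ in the direction of the sign of $W(0)$. Define

$$\Theta=\int_0^z\frac{d\varphi}{W(\varphi)} .$$

This is the time at which the solution of $\dot\varphi=W(\varphi)$, $\varphi(0)=0$, reaches $z$. Lemma 8 shows that $0<\Theta<\infty$ almost surely.

**Theorem 1 (Quadratic sample threshold).** *Let $\kappa=0$, and let $n,T\to\infty$ with $\lambda T/(A\sqrt n)\to x\in[0,\infty]$. For every $\varepsilon>0$, uniformly over $\theta_0\in K$,*

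$$\liminf\mathbb P\bigl(\mathrm{Rec}((1+\varepsilon)\lambda T/A)\bigr)\ge\mathbb P(\Theta>x),\qquad
\liminf\mathbb P(\mathrm{Fail})\ge\mathbb P(\Theta<x).$$

*Hence the probability of ever recovering tends to $\mathbb P(\Theta>x)$ whenever $\mathbb P(\Theta=x)=0$. It tends to $1$ if $n/T^2\to\infty$ and to $0$ if $n/T^2\to0$.*

**Theorem 2 (Sharp exponent for tilted targets).** *There is $\kappa_0>0$ with the following property. Fix $0<\kappa\le\kappa_0$ and $\varepsilon>0$, and let $n,T\to\infty$ with $\log n/(\lambda T)\to\rho\in[0,\infty]$. Uniformly over $\theta_0\in K$:*

*(a) if $\rho>\kappa/(\kappa+A)$, then $\mathbb P(\mathrm{Rec}((1+\varepsilon)\lambda T/A))\to1$;*

*(b) if $\rho<\kappa/(\kappa+A)$, then $\mathbb P(\mathrm{Fail})\to1$.*

At $\lambda=1/20$ and $T=400$, the scales $(\lambda T/A)^2$ and $e^{\lambda T}$ are about $1.2\times10^3$ and $4.9\times10^8$.

## 4 A Moving Wedge Sees the Population

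This section reduces (1) to a shared direction and a separation, and then proves the growth law. Throughout, $o(1)$ refers to $n,T\to\infty$ and is uniform over solutions and times. We write $a=(1\pm h)b$ for $|a-b|\le h|b|$.

**The data in angular coordinates.** Let $\alpha_j$ be the angle of $X_j$, put $\hat y(\alpha)=1+2\kappa\sin\alpha$, and let $\mu_n$ give mass $\|X_j\|^2/n$ to $\alpha_j$. The variables $\|X_j\|^2$ are uniform on $[0,4]$ and independent of the angles, so $\mathbb E\mu_n=d\alpha/\pi$.

Sample $j$ lies on the gate boundary of direction $s$ when $s\in\alpha_j+\pi/2+\pi\mathbb Z$. Let $M$ be the measure on $\mathbb R$ with an *atom* of mass $m_s=\hat y(\alpha_j)\|X_j\|^2/n$ at each such $s$. Its mean is $q\,d\varphi$. We call $[\varphi_2,\varphi_1]$ the *wedge*.

Let $G_L$ be the event that $|\mu_n(I)-|I|/\pi|\le L/\sqrt n$ for all arcs $I$. By Donsker's theorem, its probability is close to one for large $L$. We work on $G_L$, and constants multiplying negative powers of $n$ may depend on $L$. Put

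$$\ell=\frac{\log^2n}{n},\qquad\delta_1=\frac{\log^3n}{n}.$$

We also discard an event of probability $o(1)$ so that

$$M(I)=(q+o(1))|I|\quad\text{uniformly over intervals with }|I|\ge\ell,\tag{2}$$

and so that all masses $m_s$ and all gaps between atoms are at least $n^{-3}$. Bernstein's inequality on a grid of mesh $n^{-1}\log^{1.7}n$ gives (2). Union bounds give the other two properties.

**The shared velocity.** With $\cos$ and $\sin$ evaluated at $\alpha-\varphi$, and all integrals taken against $\mu_n$ over $\{\cos>0\}$, define

$$P_1=\int\hat y\cos,\quad P_2=\int\cos^2,\quad S_1=\int\hat y\sin,\quad S_2=\int\cos\sin,\quad D=\int\sin^2 .$$

The functions $P_1,P_2,S_2$ are Lipschitz, and

$$P_1'=S_1,\qquad P_2'=2S_2,\qquad S_2'=D-P_2,\qquad dS_1=dM-P_1\,d\varphi .$$

We take $S_1$ left-continuous. A balanced clone in direction $\varphi$ has equilibrium amplitude $B^*$ and, at that amplitude, angular velocity $V$, where

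$$B^*=\frac{P_1-\lambda}{P_2},\qquad V=S_1-B^*S_2 .$$

Differentiating gives

$$dV=dM-\Lambda\,d\varphi,\qquad\Lambda=\lambda+B^*D+(B^*)'S_2 .\tag{3}$$

All the integrands have bounded variation. On $G_L$ we therefore have, up to uniform errors $O(n^{-1/2})$,

$$P_2=D=\tfrac12,\quad S_2=0,\quad B^*=2(A+\kappa\sin\varphi),\quad V=\kappa\cos\varphi,\quad\Lambda=q+\kappa\sin\varphi.\tag{4}$$

In particular $B^*\ge0.85$ and $0.62\le\Lambda\le0.65$. Thus $V$ is a sawtooth that jumps up at atoms and decreases between them. Fix $\omega_n=C_Ln^{-1/2}$ with $|S_2|\le\omega_n$.

**The separation.** Let $\beta=B-B^*(\varphi_2)$ be the amplitude lag, and let

$$\nu=\frac1n\sum_j\hat y(\alpha_j)\|X_j\|^2|\chi_{1j}-\chi_{2j}|$$

be the disagreeing mass. It lies between $M((\varphi_2,\varphi_1))$ and $M([\varphi_2,\varphi_1])$. For a small constant $\delta_*>0$, let $\zeta$ be the first time at which $\delta=\delta_*$ or $\int_0^t\delta=1$.

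**Lemma 3 (Reduced equations).** *Up to time $\zeta$, we have $\delta>0$ and $1/2\le B\le2q$, and the $a_i,r_i$ stay in a fixed compact subset of $(0,\infty)$. Moreover,*

$$\dot B=-2BP_2(\varphi_2)\beta+O(\delta),\qquad
\dot\varphi_i=V(\varphi_i)-\beta S_2(\varphi_i)+O(\delta),\tag{5}$$

*where at an atom $s$ the value of $V$ may be anywhere in $[V(s),V(s+)]$. For $t\le t'\le\zeta$,*

$$\log\frac{\delta(t')}{\delta(t)}=\int_t^{t'}(1+O(\delta))\frac{\nu}{\delta}-(\lambda+o(1))(t'-t)+O(1).\tag{6}$$

*The constants do not depend on $\delta_*$, $L$, $\kappa$ or the initial shared direction.*

Appendix A gives the calculation. We call $\int\nu/\delta$ the *exposure*.

Suppose an atom $s$ lies in the wedge, and let $\xi=(\varphi_1-s)/\delta\in[0,1]$ be its relative position. Then, exactly,

$$\delta\dot\xi=(1-\xi)\dot\varphi_1+\xi\dot\varphi_2 .\tag{7}$$

If both velocities lie in $[v_-,v_+]\subset(0,\infty)$, a complete crossing thus contributes between $m_s/v_+$ and $m_s/v_-$ to the exposure. A partial crossing contributes at most $m_s/v_-$. The width of the wedge does not appear in these bounds.

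**Proposition 4 (Sweeping gives the population rate).** *Fix $0<h\le1/100$. Suppose that on $[t,t']\subset[0,\zeta]$,*

$$\delta\le\delta_1,\qquad V(\varphi_2)\ge n^{-1}\log^5n,\qquad\dot\varphi_i=(1\pm h)V(\varphi_i).$$

*Then $\log(\delta(t')/\delta(t))=(A+O(h)+o(1))(t'-t)+O(1)$.*

*Proof.* Divide $[t,t']$ into windows of duration $\Delta=1/\log n$. Consider a window that starts with $V(\varphi_2)=v$. By (2) and (3),

$$|V(\varphi)-V(\varphi')|\le C(|\varphi-\varphi'|+\ell).$$

Since $v\Delta\gg\delta_1$, we have $V=v(1+o(1))$ within distance $3v\Delta$ of the starting point. Both units stay in that region and have velocity $v(1+O(h)+o(1))$.

The atoms crossed completely and the atoms touched at all each fill an interval of length $v\Delta(1+O(h)+o(1))$. By (2) and (7), the exposure of the window is $q\Delta(1+O(h)+o(1))$. An incomplete last window contributes $O(\Delta)$. Sum over windows and apply (6). ∎

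## 5 One Pass and Many Passes

*Multi-pass SGD* draws each batch with replacement from $X_1,\dots,X_n$.

**Corollary 5 (Exponential gap).** *Let $\kappa=0$ and $p<1$. There is $C_p$ such that the following holds for all large $T$, all $\theta_0\in K$ and all $b\ge1$, with $n=\lceil C_pT^2\rceil$. For every sufficiently small $\eta$, depending on $T$, $\theta_0$ and $b$:*

- *multi-pass SGD on $n$ samples reaches risk $0.4$ with probability at least $p$;*
- *online SGD using at most $n$ samples does so with probability $O(T^2e^{-\lambda T})$.*

*Proof.* Since $\Theta>0$, Theorem 1 gives $C_p$ such that $\mathrm{Rec}(2\lambda T/A)$ has probability greater than $p$. Fix a sample in this event. Stop SGD if it leaves a ball whose interior contains all solutions of (1).

In physical time, the interpolated iterates are uniformly Lipschitz. On bounded intervals their accumulated batch noise is a martingale of variance $O(\eta)$, so it tends to zero uniformly in probability. Every uniform limit of such paths with vanishing noise solves (1), because the right side is upper semicontinuous with compact convex values. Hence the distance from the SGD path to the solution set tends to zero in probability.

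That set is compact, and each of its members has risk strictly below $0.4$ at some time. The conditional recovery probability therefore tends to one. Fatou's lemma gives the first claim. The second is (Z3) with $Nb\le n$ and $\eta\le c/(\lambda T)$. ∎

The proof of the first claim also covers full-batch gradient descent.

## 6 Proof Overview

After a bounded amplitude transient, both units follow $\dot\varphi=V(\varphi)$ (Lemma 9), and the angle grows by Proposition 4. If it reaches $\delta_1$, the wedge holds enough data to finish the escape (Lemma 11). Otherwise the pair is pinned at a zero of $V$ (Lemma 10).

The harder direction is failure. A crossing at very low speed can amplify the angle enormously, so slow crossings must be controlled. They occur near the zero of $V$. When $\kappa=0$ they can also occur during the transient, because the rotation may reverse there. We use three probabilistic estimates, proved in Appendices B–D.

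Let $v_*=\min_s\min\{|V(s)|,|V(s+)|\}$, where $s$ ranges over atoms. Let $N(v)$ count the atoms $s\in[0,2\pi]$ with $\min\{|V(s)|,|V(s+)|\}\le v$. For $0<u\le1$, call an atom $s\in[0,2\pi]$ *$u$-slow* if $V>0$ on $[s-u,s]$ and $\sqrt nV(s)\le u$. Put

$$\Sigma_n(u)=\sum_{s\ u\text{-slow}}\log\bigl(1+m_s/V(s)\bigr).$$

**Lemma 6 (Small speeds).** *With constants depending on $L$ and $\kappa$:*

*(a) For $0<v\le n^{-1/2}$, the expectation $\mathbb E[N(v);G_L]$ is at most $Cn^{3/2}v$ if $\kappa=0$, and at most $Cnv$ if $\kappa>0$. In particular, $\mathbb P(G_L,\ v_*<n^{-2})\to0$.*

*(b) If $\kappa=0$, then $\limsup_n\mathbb P(G_L,\ \Sigma_n(u)>\gamma\sqrt n)\le C\sqrt u/\gamma$ for every $\gamma>0$.*

**Lemma 7 (The transient).** *Let $\kappa=0$ and $\delta_0\le e^{-c\sqrt n}$, and fix $t_1$. On $G_L$, outside an event of probability $o(1)$, every solution has $\delta\le n^C\delta_0$ on $[0,t_1]$.*

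**Lemma 8 (The limit field).** *For $\kappa=0$, the process $\sqrt nV$ converges in law to $W$ in the uniform norm. Almost surely, $W(0)\ne0$, the zero $z$ exists, $W$ takes both signs in every neighborhood of $z$, and $0<\Theta<\infty$.*

## 7 Proof of the Sample Thresholds

### 7.1 Steady Motion and Pinning

Fix $0<h\le1/100$. Call $t_1<\zeta$ a *start time* if, at that time,

$$B\ge0.84,\qquad V(\varphi_2)\ge\ell,\qquad\omega_n|\beta|\le\tfrac h2V(\varphi_2).$$

**Lemma 9 (Steady motion).** *After a start time, as long as $t\le\zeta$ and $\delta\le V(\varphi_2)/\log n$,*

$$\omega_n|\beta|\le\tfrac h2V(\varphi_2),\qquad\dot\varphi_i=(1\pm h)V(\varphi_i).$$

*Proof.* Since $B^*\ge0.85$ and $\delta=o(1)$, equation (5) preserves $B\ge0.84$. Hence $2BP_2\ge0.8$.

Put $Y=\omega_n|\beta|/V(\varphi_2)$. By (3), $V(\varphi_1)\ge V(\varphi_2)-\delta$. So while $Y\le0.6h$, equation (5) gives the velocity claim, and also

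$$\tfrac d{dt}|\beta|\le-0.8|\beta|+CV(\varphi_2).$$

During this time $\varphi_2$ increases. Thus $V(\varphi_2)$ jumps only upward, and between jumps it decays at relative rate at most $0.65(1+h)<0.7$. It follows that $Y$ jumps only downward and otherwise satisfies $\dot Y\le-0.1Y+C\omega_n$. Since $\omega_n\to0$, it cannot exceed $h/2$. ∎

**Lemma 10 (Pinning).** *Let $t_1$ be a start time, let $z_n$ be the first zero of $V$ to the right of $\varphi_2(t_1)$, and suppose $v_*>0$. As long as $t\le\zeta$ and $\delta\le v_*/\log^2n$, the following hold.*

*(a) The conclusions of Lemma 9 hold until $\varphi_2=z_n-v_*/2$. During this time, $V(\varphi_2)\ge v_*$ whenever the wedge contains an atom.*

*(b) Afterwards the wedge never contains an atom.*

*Proof.* Since $\Lambda\le0.65$, no atom lies within $1.5v_*$ of $z_n$. By (2) this forces $v_*<\ell$, so $\varphi_2(t_1)<z_n-v_*/2$. Because $V$ decreases between atoms, $V\ge v_*$ from $\varphi_2(t_1)$ up to the last atom before $z_n$, and $V\ge0.3v_*$ up to $z_n-v_*/2$. Lemma 9 now gives (a).

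On arrival, the state lies in the box

$$|\varphi_2-z_n|\le v_*/2,\qquad\omega_n|\beta|\le hv_* .$$

On the sides $|\varphi_2-z_n|=v_*/2$, the term $V$ in (5) points inward and has size at least $0.3v_*$. The other terms total at most $(h+o(1))v_*$. On the sides $\omega_n|\beta|=hv_*$, we have $\frac d{dt}|\beta|\le-0.8|\beta|+Cv_*<0$. The box is therefore invariant, and inside it the wedge contains no atom. ∎

### 7.2 Escape from a Populated Wedge

**Lemma 11 (Escape).** *The constants $\delta_*$ and $\kappa_0$ can be chosen so that the following holds for $\kappa\le\kappa_0$. If $t<\zeta$, $\delta(t)\ge\delta_1$ and $\int_0^t\delta\le1/2$, then $R<0.4$ at some time before*

$$t+(A-o(1))^{-1}\log(1/\delta(t))+O(1).$$

*Proof.* While $\delta\ge\ell$, equation (2) gives $\nu\ge(q-o(1))\delta$. By (6) and $\int\delta\le1$,

$$\delta(t'')\ge c\,\delta(t')\,e^{(A-o(1))(t''-t')}\qquad(t\le t'\le t''\le\zeta).$$

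Since $c\delta_1>\ell$, the condition $\delta\ge\ell$ persists, and $\zeta$ obeys the stated time bound. Taking $t''=\zeta$ gives $\int_t^\zeta\delta\le C\delta_*$. Choose $\delta_*$ so that this is less than $1/2$. Then $\delta(\zeta)=\delta_*$.

By Lemma 3, the state at time $\zeta$ lies in a fixed compact subset of the region in (Z2). By a finite cover, the population flows for $\kappa=0$ from this set reach risk below $0.3$ within a common time. Until that time they stay in a compact set with positive radii. On a neighborhood of that set, every value of the right side of (1) is within $O(\kappa)+o(1)$ of their Lipschitz field. The two risks differ by $O(\kappa)$. Gronwall's inequality proves the claim for small $\kappa_0$. ∎

### 7.3 The Radial Target

*Proof of Theorem 1.* By Lemma 8 and Skorokhod representation, we may assume that $\sqrt nV\to W$ uniformly, almost surely. We treat $W(0)>0$. The other sign is its mirror image, with the units exchanged. Work on $G_L$ and on the event

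$$W\ge2u\quad\text{on }[-u,u].$$

The probability lost is arbitrarily small if $L$ is large and $u$ is small.

Suppose $\delta\le\delta_1$ on a bounded time interval. On it, (4) and (5) give $\varphi_i=O(n^{-1/2})$ and $|\beta(t)|\le Ce^{-0.4t}+o(1)$. Hence there is a constant $t_1=t_1(L,u,h)$ that is a start time unless $\delta$ has already reached $\delta_1$.

Let $0<z'<z$. Then $\sqrt nV$ is bounded below by a positive number on $[-u,z']$. While $\delta\le\delta_1$, Lemma 9 and Proposition 4 therefore apply from $t_1$ until $\varphi_2=z'$. Completing this passage takes time

$$(1+O(h)+o(1))\sqrt n\int_0^{z'}\frac{d\varphi}{W}.\tag{8}$$

During the passage $\int\delta=o(1)$, so $\zeta$ does not occur.

*Recovery.* Suppose $x<\infty$. Fix $\gamma>0$ and consider the event $\Theta>x+\gamma$. Choose $z'$ so that the integral in (8) exceeds $x+\gamma$. Let $t_2$ be the first time at which $\delta\ge\delta_1$ or $\varphi_2=z'$. Use (6) with $\nu\ge0$ before $t_1$, and Proposition 4 afterwards, to obtain

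$$\log\delta(t_2)\ge-\lambda T+(A-Ch-o(1))\,t_2-O(1).\tag{9}$$

If $\varphi_2(t_2)=z'$, then by (8) the right side is positive for small $h$, which is impossible. So $\delta(t_2)\ge\delta_1$. Lemma 11 and (9) give recovery by time $(1+O(h)+o(1))\lambda T/A$. Take $h$ small compared with $\varepsilon$. Letting $\gamma,u\to0$ and $L\to\infty$ proves the first inequality.

*Failure.* Suppose $x>0$. Fix a finite $x'<x$ and $\gamma>0$ with $4\gamma<A(x-x')$, and consider the event $\Theta<x'$. By Lemma 6, choosing $u$ small after $L$, we may also assume

$$v_*\ge n^{-2},\qquad\Sigma_n(u)\le\gamma\sqrt n .$$

Choose $z'\in(0,z)$ with $W\le u/2$ on $[z',z]$. Since $W$ changes sign at $z$, we have $z_n\to z$. Thus, for large $n$, every atom in $[z',z_n)$ is $u$-slow.

Stop the solution at time $\zeta$ or when $\delta$ reaches $n^{-20}$. We bound the growth of $\delta$ before this stop in three stages.

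First, Lemma 7 gives $\log\delta\le-\lambda T+O(\log n)$ on $[0,t_1]$.

Second, let $t_2$ now denote the time at which $\varphi_2=z'$. By (8) and Proposition 4, $\log\delta$ increases by at most $(A+Ch)x'\sqrt n$ on $[t_1,t_2]$.

Third, by Lemma 10, the only atoms met after $t_2$ lie in $[z',z_n)$, and each is crossed at most once. The wedge holds one atom $s$ at a time. While $s$ is in its interior, (3) gives

$$V(\varphi_2)\ge V(s),\qquad V(\varphi_1)\ge V(s)+m_s-\delta .$$

Since $\delta\ll m_s$, equation (7) yields $\delta\dot\xi\ge\frac12(V(s)+(1-\xi)m_s)$. The exposure due to $s$ is therefore at most

$$\int_0^1\frac{2m_s\,d\xi}{V(s)+(1-\xi)m_s}=2\log\Bigl(1+\frac{m_s}{V(s)}\Bigr).$$

The total exposure after $t_2$ is at most $2\gamma\sqrt n$.

Combining the three stages with (6) gives, at every time before the stop,

$$\log\delta(t)\le-\lambda T+(A+Ch)x'\sqrt n+3\gamma\sqrt n-\tfrac\lambda2(t-t_2)_+ .$$

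For small $h$, the first three terms total at most $-c\sqrt n$. Since the second stage lasts $O(\sqrt n)$, neither stopping condition can occur. Thus $\sup_t\delta=o(1)$ and $\delta(t)\to0$.

The predictor is always within $O(\delta)$ of a single ReLU with amplitude $B$ and direction $\varphi_2$. For every allowed $\kappa$, that ReLU has risk

$$1+2\kappa^2-B(q+\kappa\sin\varphi_2)+B^2/4\ \ge\ 1-(q+\kappa)^2>0.58.\tag{10}$$

So $\mathrm{Fail}$ holds. Let the discarded probability tend to zero, and then let $x'\uparrow x$. ∎

### 7.4 The Tilted Target

*Proof of Theorem 2.* Work on $G_L$, and let $L\to\infty$ at the end. By (4), the first positive zero of $V$ satisfies $z_n\to\pi/2$. For $0\le\varphi\le z_n-\ell$, equations (2)–(4) give

$$V(\varphi)=\int_\varphi^{z_n}\Lambda-M([\varphi,z_n))=\kappa\int_\varphi^{z_n}\sin\alpha\,d\alpha+o(z_n-\varphi).\tag{11}$$

Put $z'=z_n-n^{-1}\log^6n$. Then $V\ge n^{-1}\log^5n$ from the initial direction up to $z'$.

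Suppose $\delta\le\delta_1$ on a bounded time interval. On it, $\dot\varphi_i=V(\varphi_i)+o(1)$, and $V(\varphi_i)$ is bounded below by a positive constant. The velocity hypothesis of Proposition 4 thus holds from time zero, and a large constant $t_1$ is a start time. Lemma 9 continues that hypothesis after $t_1$. As long as $\delta\le\delta_1$ and $\varphi_2\le z'$, we obtain

$$\log\delta(t)=-\lambda T+(A+O(h)+o(1))t+O(1).\tag{12}$$

By (11), completing the passage to $z'$ takes time $t_2=(1+O(h)+o(1))\kappa^{-1}\log n$. Again $\int\delta=o(1)$ during the passage.

(a) For some $\gamma>0$, we have $\lambda T\le(1+A/\kappa-3\gamma)\log n$. If $\delta$ stayed below $\delta_1$ until $t_2$, then for small $h$ equation (12) would give $\delta(t_2)\ge n^{-1+2\gamma}$, a contradiction. So $\delta\ge\delta_1$ at an earlier time. Lemma 11 and (12) give recovery by time $(1+\varepsilon)\lambda T/A$.

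(b) For some $\gamma>0$, we have $\lambda T\ge(1+A/\kappa+3\gamma)\log n$. For small $h$, equation (12) gives $\delta\le n^{-1-2\gamma}$ up to $t_2$. Stop at $\zeta$ or when $\delta$ reaches $n^{-1-\gamma}$.

By Lemma 6(a), $v_*\ge c_0/n$ outside an event of probability $O(c_0)$. Fix an integer $J>1/\gamma$. A union bound shows that, outside an event of probability $O(n^{1-J\gamma})$, every interval of length $n^{-1-\gamma}$ holds at most $J$ atoms.

By Lemma 10, the remaining crossings involve atoms $s\in[z',z_n)$, each at most once. These satisfy $c_0/n\le V(s)\le n^{-1}\log^6n$. While $s$ is in the wedge,

$$V(\varphi_2)\ge\max\{c_0/n,\ V(s)-5J/n\}\ge\frac{c_0}{c_0+5J}V(s),$$

and $V(\varphi_1)\ge V(\varphi_2)-\delta$. By (7), the exposure due to $s$ is at most $C/(nV(s))$.

By Lemma 6(a), each dyadic range of values of $V(s)$ contributes $O(1)$ to the expected sum of these bounds. There are $O(\log\log n)$ ranges. So the total exposure after $t_2$ is at most $\sqrt{\log n}$, outside an event of probability $o(1)$. Equation (6) gives

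$$\delta(t)\le n^{-1-2\gamma+o(1)}e^{-\lambda(t-t_2)/2}\qquad(t\ge t_2).$$

The stop never occurs, and (10) gives $\mathrm{Fail}$. Let $c_0\to0$. ∎

## 8 Conclusion and Future Work

With reused data, the units can separate even though the checkpoint's wedge contains no sample. What matters is how long their shared direction keeps moving. That time is about $\Theta\sqrt n$ for the radial target and $\kappa^{-1}\log n$ for the tilted target, which gives the two thresholds.

**Scope and extensions.** The results count samples and make no claim about the number of updates. Corollary 5 does not quantify the step size. A step that resolves every crossing must be exponentially small in $T$, so we expect the computational cost to remain exponential. The proofs use two units, planar inputs and the source-GF checkpoint. In higher dimensions the shared direction moves on a sphere and the crossing factors become matrices. Whether the $T^2$ law persists there is open. We also have not determined whether the law of $\Theta$ has atoms.

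## Appendix A. The Reduced Equations

*Proof of Lemma 3.* Let $\hat f(\alpha)=f_\theta(\cos\alpha,\sin\alpha)$, regard the gates $\chi_i$ as functions of $\alpha$, and put

$$p_i=\int(\hat y-\hat f)\,\sigma(\cos(\alpha-\varphi_i))\,d\mu_n,\qquad
\tau_i=\int(\hat y-\hat f)\,\chi_i\sin(\alpha-\varphi_i)\,d\mu_n .$$

Equation (1) becomes

$$\dot a_i=r_ip_i-\lambda a_i,\qquad\dot r_i=a_ip_i-\lambda r_i,\qquad\dot\varphi_i=(a_i/r_i)\tau_i .$$

As in the population equations of Zhao et al., $k_i=a_i^2-r_i^2$ equals $k_i(0)e^{-2\lambda t}$, and

$$\tfrac d{dt}\log(a_i+r_i)=p_i-\lambda.\tag{13}$$

Work first until $\zeta$, or until one of the conditions

$$a_i,r_i>0,\qquad\tfrac12<B<2q,\qquad\delta>\delta_0^{3/2}e^{-2\lambda t}$$

fails. By (Z1), these hold initially, and $|k_i|\le C\delta_0^{1/2}\delta$ while they hold.

We have $|p_1-p_2|\le C\delta$ and $\int\delta\le1$. By (13), the ratio $(a_1+r_1)/(a_2+r_2)$ stays bounded above and below. Also $(a_i-r_i)^2\le|k_i|=o(1)$, so $\sum_i(a_i+r_i)^2=4B+o(1)$. Hence the $a_i,r_i$ stay in a fixed compact subset of $(0,\infty)$, and $a_i/r_i=1+O(|k_i|)$.

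For either $i$, we have $\hat f=B\sigma(\cos(\alpha-\varphi_i))+O(\delta)$. Therefore

$$p_i=(P_1-BP_2)(\varphi_2)+O(\delta),\qquad\tau_i=(S_1-BS_2)(\varphi_i)+O(\delta).$$

Together with $\dot B=\sum_i(a_i^2+r_i^2)p_i-2\lambda B$, this gives (5). Since $0.85\le B^*\le2q-\lambda+o(1)$, the amplitude cannot reach $1/2$ or $2q$ when $\delta_*$ is small.

The angle subtraction formula gives

$$\tau_1-\tau_2=\int(\hat y-\hat f)(\chi_1-\chi_2)\sin(\alpha-\varphi_1)\,d\mu_n+(\cos\delta-1)\tau_2-p_2\sin\delta .$$

Where the gates differ, $\hat f=O(\delta)$ and $(\chi_1-\chi_2)\sin(\alpha-\varphi_1)=|\chi_1-\chi_2|(1+O(\delta^2))$. The integral is thus $\nu(1+O(\delta))$. Using (13),

$$\tfrac d{dt}\log\bigl[\delta(a_2+r_2)\bigr]=(1+O(\delta))\frac\nu\delta-\lambda+O(\delta+\delta_0^{1/2}).$$

Integration gives (6). Since $\nu\ge0$, it also gives $\delta\ge c\delta_0e^{-2\lambda t}$. None of the provisional conditions can therefore fail before $\zeta$. ∎

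## Appendix B. Small Speeds

*Proof of Lemma 6.* On $G_L$, equation (4) gives $V=V^\circ+O(1/n)$, where

$$V^\circ(\varphi)=S_1(\varphi)-2(A+\kappa\sin\varphi)S_2(\varphi).\tag{14}$$

For fixed $\varphi$, this is an average of $n$ independent, identically distributed, bounded terms. Their variance is bounded below uniformly in $\varphi$. Fix a sample $j$ and one of its two atoms $s\in[0,2\pi]$. Conditioning on $X_j$ fixes $s$.

**(a)** Suppose $v\ge1/n$. The Berry–Esseen theorem for the other $n-1$ terms gives

$$\mathbb P(G_L,\ |V(s\pm)|\le v\mid X_j)\le C\sqrt n\,v .$$

If $\kappa>0$, the event also requires $|\cos s|\le Cn^{-1/2}$, which has probability $O(n^{-1/2})$. Summing over $j$ gives both bounds.

Suppose now $v<1/n$, and fix either one-sided value at $s$. Let $k$ be the first index with $\alpha_k-s\in[\pi/2-0.2,\pi/2-0.1]$ modulo $2\pi$. Such an index exists on $G_L$. Condition on everything except the weight $\|X_k\|^2/n$, which is uniform on $[0,4/n]$. The quantity

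$$P_2V=S_1P_2-S_2(P_1-\lambda)$$

is affine in this weight, because the quadratic terms cancel. Its slope is

$$\hat yP_2\sin+\,S_1\cos^2-\,(P_1-\lambda)\cos\sin-\,\hat yS_2\cos,$$

where $\hat y=\hat y(\alpha_k)$ and the trigonometric functions are evaluated at $\alpha_k-s$. On $G_L$ this slope exceeds $0.3$.

Suppose some value of the weight makes both $G_L$ and $|V(s\pm)|\le v$ hold. Then all such values lie in an interval of length $Cv$. Moreover, every value of the weight makes $G_{2L}$ and $|V(s\pm)|\le C/n$ hold. Hence

$$\mathbb P(G_L,\ |V(s\pm)|\le v)\le Cnv\ \mathbb P(G_{2L},\ |V(s\pm)|\le C/n).$$

The first case, with $2L$ in place of $L$, finishes (a).

**(b)** We first show that

$$\mathbb P(G_L,\ s\text{ is }u\text{-slow}\mid X_j)\le Cu^{3/2}\qquad(n^{-1/2}\le u\le1).\tag{15}$$

By (3) and (4), this event implies

$$Z_r:=\sqrt n\bigl(qr-M([s-r,s))\bigr)\ge-C_0u\quad\text{for all }0\le r\le u.\tag{16}$$

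Condition (16) depends only on samples with an atom in the window $[s-u,s)$. Each sample has one there with probability $u/\pi\le1/\pi$.

Replace the other $n-1$ samples by a Poisson sample of mean size $n$. Conditioning that sample on size $n-1$ restores the original law. By Stirling's formula, this size has probability at least $c/\sqrt n$, while the count outside the window takes any given value with probability at most $C/\sqrt n$. So the original probability of (16) is at most a constant times its Poisson probability.

In the Poisson model, $Z$ is a centered Lévy process with variance $16r/(3\pi)$. It has no positive jumps, and its negative jumps have size at most $4/\sqrt n\le4u$. Stop it on leaving $[-C_0u,\sqrt u)$. The exit value has mean zero and lies in $[-(C_0+4)u,\sqrt u]$. It therefore equals $\sqrt u$ with probability at most $C\sqrt u$, and has second moment at most $Cu^{3/2}$. By optional stopping, the mean exit time is at most $Cu^{3/2}$. So the exit time is at least $u$ with probability at most $C\sqrt u$. Thus (16) has probability at most $C\sqrt u$.

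Return to the original sample, and condition on the indices and values of the points in the window. Except with exponentially small probability, at least $n/2$ points lie outside it. They are conditionally independent and identically distributed, and their terms in $V^\circ(s)$ still have variance bounded below. By Berry–Esseen, $\sqrt n|V^\circ(s)|\le Cu$ has conditional probability at most $Cu$. This proves (15).

Now fix $u$ and put $u_i=2^{-i}u$. A $u$-slow atom with $u_i/2<\sqrt nV(s)\le u_i$ is also $u_i$-slow, and it contributes at most $8/(u_i\sqrt n)$ to $\Sigma_n(u)$. By (15), the expected contribution on $G_L$ of all levels $u_i\ge n^{-1/2}$ is at most

$$\sum_iCnu_i^{3/2}\cdot\frac{8}{u_i\sqrt n}\le C\sqrt{nu}.$$

The remaining atoms are $n^{-1/2}$-slow, so their expected number on $G_L$ is $O(n^{1/4})$. When $v_*\ge n^{-2}$, each contributes $O(\log n)$. Part (a) and Markov's inequality complete the proof. ∎

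## Appendix C. The Amplitude Transient

*Proof of Lemma 7.* Put $\bar\delta=n^{-20}$ and $d=n^{-10}$. A *$\psi$-path* is a solution started from the checkpoint rotated by $\psi$, on an initial part of $[0,t_1]$ on which $\delta\le\bar\delta$. Constants in this proof may depend on $t_1$.

**Rotated paths stay apart.** Consider a $\psi$-path and a $\psi'$-path with $\psi-\psi'\ge d$. Let $U$ be the difference of their angles $\varphi_2$, and let $E$ be the absolute difference of their amplitudes. The function $S_1$ is the sum of a nondecreasing function and a Lipschitz function. While $U>0$, equation (5) therefore gives

$$\dot U\ge-C(U+\bar\delta)-\omega_nE,\qquad\dot E\le C(E+U+\bar\delta).$$

While $U\ge\bar\delta$ and $E/U\le1/\omega_n$, these imply $\dot U\ge-CU$ and $\frac d{dt}(E/U)\le C(1+E/U)$. Since $E(0)=0$, both conditions persist. Hence $U\ge c(\psi-\psi')$ as long as both paths are defined.

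**Little time is spent near atoms.** Let $F_s(t)$ be the set of $\psi$ for which some $\psi$-path has $|\varphi_2(t)-s|\le d$. By the previous step, this set has diameter at most $Cd$. The corresponding set of pairs $(\psi,t)$ is closed, by compactness of the solution set. Define

$$I(\psi)=\frac1d\sum_sm_s\,\mathrm{Leb}\{t\le t_1:\psi\in F_s(t)\}.$$

Paths move by $O(n^{-1/2})$, so only atoms within distance $1$ of $\psi$ contribute. Fubini's theorem gives $\int_0^{2\pi}I(\psi)\,d\psi\le C$ on $G_L$.

Both $G_L$ and the law of the sample are rotation invariant. Hence $\mathbb E[I(0);G_L]\le C$. Outside an event of probability $o(1)$, we may assume that $I(0)\le\log n$ and that no atom is within $d$ of $\varphi_2(0)$.

**Each contact is a complete crossing.** Follow any $0$-path. While its wedge contains no atom, $v=S_1(\varphi_2)-BS_2(\varphi_2)$ is $C$-Lipschitz in time, and both units have velocity $v+O(\bar\delta)$. Suppose the $k$th contact is with the atom $s_k$. Let $v_k$ be the limit of $v$ just before that contact.

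Assume inductively that $\varphi_2$ has been outside the $d$-neighborhood of $s_k$ since the previous contact. This holds for $k=1$ by the choice of the initial event. The approach through that neighborhood then takes time at least $c\min\{d/|v_k|,\sqrt d\}$. The approach intervals are disjoint, so

$$\sum_{i\le k}m_{s_i}\min\{1/|v_i|,\ n^5\}\le CI(0)\le C\log n.\tag{17}$$

Since $m_{s_k}\ge n^{-3}$, this forces $|v_k|\ge n^{-4}$.

Passing an atom increases a unit's speed in its direction of travel. For the next $n^{-5}$ time units, or until the path ends, both units therefore move in the direction of $v_k$ with speed at least $|v_k|/2$. In that time they travel at least $n^{-9}/2$ and at most $Cn^{-5}$. They cross $s_k$, leave its $d$-neighborhood and reach no other atom's neighborhood. This continues the induction.

By (7), the $k$th contact has exposure at most $2m_{s_k}/|v_k|$. By (17), the total exposure is $O(\log n)$. Equation (6) gives $\delta\le n^C\delta_0<\bar\delta$. Every solution is therefore a $0$-path on all of $[0,t_1]$, and it satisfies the claimed bound. ∎

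## Appendix D. The Limit Field

*Proof of Lemma 8.* For $\kappa=0$, equation (14) and $\int g=0$ give

$$\sqrt nV^\circ(\varphi)=\int g(\alpha-\varphi)\,\sqrt n\,(d\mu_n-d\alpha/\pi).$$

Since $g$ has bounded variation, integration by parts expresses this as a linear image of the weighted empirical distribution process, continuous in the uniform norm. Donsker's theorem gives a continuous Gaussian limit. Its covariance is that of $W$, because $\mathbb E\|X\|^4=16/3$. Also $\sqrt n(V-V^\circ)\to0$ uniformly in probability.

Since $\int_0^{2\pi}W=0$, the zero $z$ exists. The variance of $W$ is positive, so $W(0)\ne0$ and $\Theta>0$ almost surely. The extrema on a compact interval of a continuous Gaussian process with positive variance have atomless laws (Ylvisaker, 1968). Applying this to rational intervals shows that $W$ takes both signs in every neighborhood of each zero.

For finiteness, use the coupling of Section 7.3, and suppose $W\ge2u$ on $[-u,u]$. Pass to a subsequence along which (2) holds eventually, almost surely. For $0<z'<z$,

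$$\frac1{\sqrt n}\sum_{s\in(0,z')}\log\Bigl(1+\frac{m_s}{V(s)}\Bigr)\longrightarrow q\int_0^{z'}\frac{d\varphi}{W}.$$

Atoms with $\sqrt nV(s)>u$ contribute at most $M([0,2\pi])/u$ to the left side. All other atoms in the sum are $u$-slow. Letting $z'\uparrow z$ gives

$$q\Theta\le C/u+\liminf_n\Sigma_n(u)/\sqrt n .$$

By Lemma 6(b), the last sequence is tight, so its lower limit is finite almost surely. Let $u\to0$ and use reflection for $W(0)<0$. ∎
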